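# The Error of the Gap Heuristic on Random Pancake Stacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In experiments, the gap heuristic is remarkably accurate on random instances of the pancake puzzle, although its error can be linear in the number $N$ of pancakes. In this paper, we prove that for an absolute constant $c>0$ and all large $N$, the error is at most $N^{1-c}$ on all but an $e^{-\sqrt N}$ fraction of unburnt stacks. The average optimal cost is therefore $N+O(N^{1-c})$, whereas burnt stacks are known to need $N+\Omega(N/\log N)$ flips on average. We then deduce that A\* and IDA\* with the gap heuristic solve almost every stack optimally with at most $1.208^N$ expansions. The constant $c$ is small, and the proof does not give a polynomial-time sorting algorithm.

## 1 Background

In this section, we recall what is known about the accuracy of the gap heuristic and introduce the objects used in the proof.

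### 1.1 The Pancake Puzzle and the Gap Heuristic

A **stack** $\pi$ is a permutation of $1,\dots,N$, read from the top and resting on a plate $N+1$. A **flip** reverses a prefix, and $h^*(\pi)$ is the least number of flips that sort $\pi$. Two neighbouring entries, the plate included, form an **adjacency** if they differ by 1 and a **gap** otherwise. The **gap heuristic** $h^G$ counts the gaps (Helmert 2010). A flip changes one neighbouring pair, so $h^G\le h^*$.

Valenzano and Yang (2017a), extending Fischer and Ginzinger (2005), determined how many flips each stack needs before a gap can disappear. In a companion paper (2017b), they showed that $h^*-h^G$ can be linear in $N$, but found that it very rarely exceeds two on random stacks. Their classification treats one gap at a time and does not explain this.

The average of $h^G$ is at least $N-2$. Cibulka (2011) bounded the average of $h^*$ by $17N/12+9$, and Qin, Sun, and Wang (2026) proved that $h^*\le(4/3+o(1))N$ for every stack. We lower the bound on the average to $N+O(N^{1-c})$ in Theorem 4.4. No such bound holds for burnt pancakes, which need at least $N+N/(16\log_2N)-3/2$ flips on average (Cibulka 2011).

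### 1.2 Conventions

Logarithms and entropies are binary, and sizes are assumed large. For objects of size $n$, **w.h.p.** means with probability $1-O(n^{-2})$. By **concentration** we mean the following inequality (Maurey 1979; McDiarmid 1989). Let $f$ be a function of $n$ independent variables, or of a uniform permutation of size $n$. If changing one variable, or transposing two entries, changes $f$ by $O(1)$, then
$$\Pr[\,|f-\mathbb Ef|\ge\lambda\,]\le2e^{-\Omega(\lambda^2/n)}.$$

### 1.3 Cuts, Plans, and Traces

We view a stack as the interval $[0,1]$, with $0$ on top. The flip at $u$ sends each point $y<u$ to $u-y$ and reverses its **orientation**. Let $x_1,\dots,x_n\in(0,1)$ be distinct **cuts**. Step $t$ flips at the current position of $x_t$, and $g_t$ is the composition of the first $t$ flips. The **direction** $\varepsilon_t\in\{+,-\}$ is the orientation of $x_t$ just before step $t$. It depends only on the relative order of $x_1,\dots,x_t$. Flips preserve measure, so independent uniform cuts give independent uniform flips.

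The cuts divide $[0,1]$ into $n$ pancakes and a plate. Each cut $x$ is a **blue edge** between the pancakes $x^-$ and $x^+$ on its left and right. Step $t$ removes the blue edge $x_t$ and creates the **red edge**
$$r_t=\{x_{t-1}^{-\varepsilon_{t-1}},\,x_t^{\varepsilon_t}\},$$
whose first endpoint is pancake 1 if $t=1$.

**Definition 1.** A **plan** of size $n$ is an order of the $n$ blue edges together with signs $\xi_1,\dots,\xi_n$. Its red edges are given by the formula above, with $\xi$ in place of $\varepsilon$. Its **trail** is the walk $r_1,x_1,\dots,r_n,x_n$, and its **trace** is the coloured multigraph formed by these edges. The plan is **valid up to time $t$** if $\xi_i=\varepsilon_i$ for all $i\le t$. Its **state** at time $t$ is then the Hamilton path $\{r_1,\dots,r_t,x_{t+1},\dots,x_n\}$. It is **valid** if it is valid up to time $n$.

The trace is essentially the breakpoint graph of Bafna and Pevzner (1996). Its red edges form disjoint cycles and a path from the plate, so there are at most $(n+1)!$ traces. A trail is determined by how it pairs red and blue edges at each pancake, so a trace has at most $2^n$ plans.

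There are $n!$ valid plans, a count that also underlies Cibulka's lower bound. Each produces a stack with $h^*\le n$, and our task is to show that many of these stacks are distinct.

By concentration, a uniform order w.h.p. has the following property for all intervals $I,I'$ of times:
$$\text{at most }|I||I'|/n+n^{2/3}\text{ pancakes have their left cut in }I\text{ and their right cut in }I'.\tag{1}$$

### 1.4 Rivals

Let $H$ be a state. A **$d$-rearrangement** deletes the edges at $d$ positions of $H$, and then reorders and orients the $d$ segments not containing the plate. There are at most $(2n)^d$ of these. A **rival at distance $d$** is a Hamilton path in the trace that ends at the plate and omits exactly $d$ edges of $H$. Every such rival realizes a $d$-rearrangement.

**Lemma 1.1.** *Take a plan with a uniform order that is valid up to time $s$. Let $H$ be its state at time $s$, and give each edge $r_i$ or $x_i$ of $H$ the number $i$.*

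*(a) The numbers appear along $H$ in uniform order.*

*(b) Suppose the plan is valid. The **heading** of edge $i$, meaning whether the trail runs up or down $H$ along it, is determined by the order in $H$ of edges $s+1,\dots,i$ if $i>s$, and of edges $i,\dots,s$ if $i\le s$.*

*(c) The expected number of rivals realizing a fixed $d$-rearrangement is at most $n^{O(1)}(22/n)^d$.*

*Proof.* Step $i$ reverses the list of numbers above $i$. This is a bijection on orders, which gives (a).

The trail runs up $x_i$ just before step $i$, and down $r_i$ just after it. These states are reached from $H$ by flipping at edges $s+1,s+2,\dots$ or at edges $s,s-1,\dots$. This gives (b).

Every edge outside $H$, except $x_s$ and $r_{s+1}$, joins endpoints of two edges of $H$ with consecutive numbers. Different edges give different pairs of numbers. Each new link of the rearrangement can arise from at most 8 ordered pairs of positions. Any $j$ given pairs all carry consecutive numbers with probability at most $(n-j)!/n!\le(e/n)^j$. Since $8e<22$, (c) follows. ∎

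## 2 Predicting the Direction of a Cut

In this section, we show that directions look like fair coins to an observer who is sufficiently unsure of the stack. We begin with a mixing property of two marked points. Cuts that have not yet been made are called **labels**, and they divide the stack into **slots**.

**Lemma 2.1.** *Suppose a stack has $\nu$ labels, with at least $b$ between two marked points and at least $b$ below both. Cut $J\le\nu/2$ labels in uniform order, and put $\Lambda=bJ/\nu$. Then the slots and orientations of the points are within total variation distance $O(\Lambda^{-c})$ of those of two uniformly inserted and oriented points. Here $c>0$ is absolute.*

*Proof.* Let $(n_0,n_1,n_2)$ count the labels above, between, and below the points.

- A top cut lowers $n_0$ by one.
- A middle cut turns over the upper point and gives $(i,\,n_0+n_1-1-i,\,n_2)$, with $i<n_1$ uniform.
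- A bottom cut turns over and exchanges both points and gives $(i,\,n_1,\,n_0+n_2-1-i)$, with $i<n_2$ uniform.

Put $\rho=\Lambda^{-c}$, and call a configuration balanced if all counts are at least $\rho\nu$.

After any step, $n_0\le\lambda$ has probability $O((\lambda+1)/\nu)$. So each step after the first is a middle cut leaving $n_1\le\lambda$ with probability $O((\lambda+1)^2/\nu^2)$. The next $i$ steps then avoid a middle cut with probability at most $(1-n_1/\nu)^i$. Sum over the time of the last middle cut and over dyadic ranges of $n_1$. At any time in $[J/2,J]$, this gives
$$\Pr[n_1<\rho\nu]=O(\rho+1/J+e^{-\Lambda/2})=O(\rho).$$
The last two terms cover a last middle cut at step 1 and no middle cut at all. The same holds for $n_2$, so the configuration is balanced with probability $1-O(\rho)$.

At most four middle or bottom cuts give the points any prescribed order and orientations. Two successive middle cuts preserve these and redistribute $n_0+n_1$, with any new $n_0$ up to $0.9(n_0+n_1)$ available. Two bottom cuts do the same for $n_0+n_2$, and top cuts serve as padding. Hence there is a constant $r$ with the following property. From a balanced configuration, $r$ steps reach each configuration whose three counts differ by at most $\nu/100$ with probability at least $\rho^{O(1)}/\nu^2$.

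Now run a second chain from the uniform distribution, which is preserved by each step. Whenever both chains are balanced, they can be coupled in $r$ steps with probability $\rho^{O(1)}$. By Markov's inequality, there are $\Omega(J)$ such opportunities with probability $1-O(\rho)$. Since $J\ge\Lambda$, a small $c$ suffices. ∎

Letting $\nu\to\infty$ gives the same conclusion for independent uniform flips. Next, we show that hiding a small fraction of the cuts hides the direction of a later cut.

**Lemma 2.2.** *For each $p\in(0,1)$ there is $c>0$ as follows. Let $x_1,\dots,x_{m+1}$ be independent uniform cuts, and hide each of the first $m$ independently with probability $p$. An observer sees which cuts are hidden, all the other cuts, and their directions except $\varepsilon_{m+1}$. Then $|\mathbb E f\varepsilon_{m+1}|=O(m^{-c})$ for every function $f$ of the observation with $|f|\le1$.*

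*Proof.* Call $x_{m+1}$ the target, and count only the other cuts as labels. Let $R$ be a large constant, $\nu=\lfloor\sqrt m\rfloor$, and $j_i=\lfloor m/R^i\rfloor$ for $i=1,\dots,K$, where $K$ is the last index with $j_K\ge\nu$. Phase $i$ lasts from when $2j_i$ labels remain until $j_i$ remain.

At the start of phase $i$, let $I_i$ be the interval of radius $1/j_i$ around the target. The phase is lucky if $I_i\subset(0,1)$ and $I_i$ contains exactly one label, which is hidden and is cut during this phase. In a lucky phase, toss a coin to decide whether to reflect that label about the target.

This operation preserves the law of the cuts. It changes no earlier flip. From then on it preserves the order of the labels and the orientations of all other labels, so it preserves the observation. Run two copies of the procedure on the same cuts, with independent coins, and let $\varepsilon',\varepsilon''$ be the resulting directions of the target. By Cauchy–Schwarz,
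$$(\mathbb Ef\varepsilon_{m+1})^2\le\mathbb E\varepsilon'\varepsilon''.$$

We first show that the copies usually split. Expose the cuts as they are made, and the labels in each $I_i$. At the start of phase $i$, the unexposed labels are independent and uniform outside a set of measure at most $1/j_i$. Call the phase blocked if an exposed label is still uncut. The labels first exposed in one phase block at least $r$ later phases with conditional probability $O(R^{-r})$. Thus $\mathbb E2^{\#\text{blocked}}\le(1+O(1/R))^K$, and at least $K/2$ phases are unblocked except with probability $e^{-\Omega(K)}$.

An unblocked phase with $I_i\subset(0,1)$ is lucky with conditional probability $\Omega(p)$. Some $I_i$ leaves $(0,1)$ with probability $O(1/\nu)$. So the copies toss different coins in some lucky phase, except with probability $m^{-\Omega(p)}$.

We next show that split copies stay apart. Both have the same ranks for the labels being cut, and these ranks are independent and uniform. A reflection makes one target hop across an adjacent label, and we may postpone the hop until that label is cut. There are at most $2K$ hops. For a fixed schedule of hops, a hop with $j$ labels left is feasible with conditional probability at most $2/j$, and it involves one of three nonempty sets of copies. For large $R$, the expected number of feasible schedules is therefore at most
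$$\sum_{r\le2K}(4\ln m)^r/r!\le m^{1/10}.$$

Put $\lambda=\nu^{1/3}$, and call a step close if it cuts within $3\lambda$ labels of either target. By the same count, two consecutive close steps occur before only $\nu$ labels remain with probability
$$O\Big(m^{1/10}\sum_{j\ge\nu}\lambda^2/j^2\Big)=O(m^{-1/15}).$$

Suppose the copies split, but have fewer than $\lambda$ labels between them when $\nu$ remain. Consider the last cut that fell between them. It left at most $\lambda+2K\le2\lambda$ labels between them. These are the labels that were above the upper target, together with those between the cut and the lower target. So this step was close. The preceding step was close too, since it left at most $2\lambda$ labels above a target.

Each target is marginally uniform, so it has at least $\lambda$ labels below it with probability $1-O(\lambda/\nu)$. The procedure treats the last $\nu$ labels symmetrically, so they are cut in uniform order. Lemma 2.1 with $J=\lfloor\nu/2\rfloor$ now gives $\mathbb E\varepsilon'\varepsilon''=m^{-\Omega(p)}$. ∎

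We now allow a much more general kind of uncertainty. Divide $(0,1)$ into $D=\lceil N^{1/20}\rceil$ equal **cells**.

**Definition 2.** Let $g$ be a random composition of flips, $\Theta$ a random variable, and $A$ an event. The triple $(g,\Theta,A)$ is **$\alpha$-spread** if the following holds for some $k\ge\sqrt N$. Take independent uniform **samples** $y_1,\dots,y_k$, and let $z$ be the vector of cells of $g(y_1),\dots,g(y_k)$. Then every list $\mathcal L(\Theta,y)$ of at most $D^{\alpha k}$ vectors satisfies $\Pr[A,\ z\in\mathcal L]=O(1/N)$.

**Lemma 2.3.** *For each $\alpha\in(0,1)$ there is $c>0$ as follows, for a suitable $L\le2D^2$. Let $(g,\Theta,A)$ be $\alpha$-spread, and let $\psi:(0,1)\to\{+,-\}$ be any random function. Starting from $g$, make uniform cuts $x_1,\dots,x_L$ that are independent of each other and of $(g,\Theta,A,\psi)$. If $f$ is a function of $\Theta$, the pairs $(x_j,\psi(x_j))$, and $\varepsilon_1,\dots,\varepsilon_{L-1}$, with $|f|\le1$, then $|\mathbb E1_Af\varepsilon_L|=O(N^{-c})$.*

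*Proof.* We may assume $\Pr[A]\ge N^{-1/2}$, and we condition on $A$. Let $L=D^2+m+1$, where $m$ is a sufficiently small power of $D$, depending on $\alpha$.

Divide $(0,1)$ into $Q=D^{10}$ equal parts. The record of a point $x$ consists of $\psi(x)$ and the orientation and part of $g(x)$. Directions depend only on order and orientations. So, at a cost of $L^2/Q$ in probability, we may move each $g(x_j)$ to a uniform point of its part.

First, we make the records independent, using the pinning method of Montanari (2008) and Raghavendra and Tan (2012). Let $\mathcal I_q$ consist of $\Theta$ and $q$ extra uniform points with their records. Let $e(q)$ be the entropy of the record of a further uniform point, given that point and $\mathcal I_q$. It is nonincreasing and at most $\log4Q$, so some $q\le L^3$ has $e(q)-e(q+L)\le L^{-2}\log4Q$.

Given $\mathcal I_q$, consider the joint law of the $L$ cuts with their records. Its expected relative entropy from the product of its marginals is
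$$\sum_{j<L}\big(e(q)-e(q+j)\big)\le L^{-1}\log4Q.$$
By Pinsker's inequality, we may treat these $L$ draws as independent given $\mathcal I_q$.

Second, we show that a single draw is uncertain. Suppose a value of $\mathcal I_q$ makes the entropy of the cell of $g(x)$, given a uniform $x$, at most $\frac\alpha4\log D$. By subadditivity and Markov's inequality, $z$ then lies with probability at least $1/2$ in a list of $D^{\alpha k/2}$ vectors. The extra records take at most $(4Q)^q\le D^{\alpha k/2}$ values. By Definition 2, such values of $\mathcal I_q$ have probability $O(N^{-1/2})$.

Fix any other value, and write $v=(x,\psi(x))$. With probability at least $\alpha/8-o(1)$, the cell of $g(x)$ has conditional probability at most $D^{-\alpha/8}$ given $v$. Discard the bottom cell, and declare a portion of these outcomes, of total probability $p=\alpha/10$, to be hidden. Let $\mu_v$ be the subprobability law of the oriented point $g(x)$ on the hidden outcomes, given $v$.

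Third, we let the stack mix. The first $D^2$ cuts give a composition $\varphi$ of independent uniform flips. Pairs of points in equal or neighbouring cells have $\mu_v\otimes\mu_v$-measure at most $3D^{-\alpha/8}$. Lemma 2.1 applies to all other pairs, with $\Lambda=D$. Divide $(0,1)\times\{+,-\}$ into $2m^3$ equal boxes. For each box $Z$,
$$\mathbb E_\varphi\Big(\mu_v(\varphi^{-1}Z)-\frac{|\mu_v|}{2m^3}\Big)^2=D^{-\Omega(\alpha)}.$$

Thus, after changing each of the last $m+1$ draws by $O(m^{-2})$ in expected total variation, the box of a hidden draw is uniform and independent of $v$. Positions are uniform overall, so the other draws may be given uniform positions as well. Moving each draw uniformly within its box changes their order with probability $O(1/m)$.

Finally, reveal the first $D^2$ draws, which later draws are hidden, and the oriented positions of the unhidden draws and of the last draw. The directions of the other hidden draws are independent fair coins. We are now in the setting of Lemma 2.2, and all the errors above are $O(N^{-c})$. ∎

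## 3 Valid Plans with the Same Trace

In this section, we show that two valid plans with the same trace are usually either very close or very far apart.

Add a dummy blue edge $x_0$ before each trail and a dummy red edge after it. A **visit** is a pair of consecutive edges of the trail, and its time is the index of its blue edge. Each pancake has two visits. A state contains exactly one edge of each visit of its own trail, except that it contains neither edge of the current visit at the top.

Let $\sigma$ and $\tau$ be valid plans with the same trace. A **switch** is a pancake at which they pair the edges differently, and $S$ is the set of switches. Let $d(s)$ be the distance between their states at time $s$. A pancake is **open** in a state if it meets one red and one blue edge there.

We first find a window of time in which the states differ but few switches are visited.

**Lemma 3.1.** *For all $K\ge1$ and $\beta>0$ there is $c_0>0$ as follows. Suppose $\sigma$ satisfies (1) and $n^{0.9}\le|S|\le c_0n$. Then some time $s$ has $d=d(s)\ge n^{0.2}$, and during $[s,s+Kd]$ the distance is at most $3d$ and the two plans make at most $\beta d$ visits to switches.*

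*Proof.* At a switch that is open for $\sigma$, the two edges of its state form a visit of $\tau$. One of them is therefore missing from the state of $\tau$. A pancake is open at all times strictly between its visits.

Divide time into blocks of length $\lambda=|S|/20$. By (1), a pair of blocks contains the two $\sigma$-visits of at most $3\lambda^2/n$ pancakes. Equal or neighbouring blocks thus account for at most $|S|/3$ switches. Pairs with fewer than $n^{0.3}$ switches account for $O(\sqrt n)$ more. Hence at least $n/\lambda$ other pairs exist, and at least $\sqrt{n/\lambda}$ blocks lie strictly between such a pair. This gives $\sqrt{n|S|/20}$ times with distance at least $n^{0.2}$.

There are $4|S|$ visits to switches. By the Vitali covering lemma, only $O(K|S|/\beta)$ times $s_0$ have more than $\beta r/(2K)$ of these visits within some radius $r\ge1$. For small $c_0$, we can choose $s_0$ outside this set with $d(s_0)\ge n^{0.2}$.

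Let $r$ be the largest integer such that the maximum distance within radius $r$ of $s_0$ is at least $r/K$. Let this maximum be $d=d(s)$. Then $r\le Kd$, and by maximality the distance is below $3d$ within radius $3Kd$. The window lies within radius $2Kd$ of $s_0$, so it contains at most $\beta d$ visits to switches. ∎

Call an edge deleted by a rival **isolated** if it is not parallel to an added edge, and is at distance at least 5 along $H$ from the ends and from the other deleted edges.

**Lemma 3.2.** *For each $\zeta>0$ and all sufficiently large $K$, a uniform valid plan w.h.p. has the following property. Every rival of every state, at distance $d\in[n^{0.2},n/K]$, deletes at most $\zeta d/100$ edges that are not isolated.*

*Proof.* Choose a uniform $d$-rearrangement, deleting one edge at a time. Each edge falls near an earlier one or an end with probability $O(1/K)$. Any $r$ given pairs of segment ends are all rejoined with probability at most $(e/d)^r$. So a fraction at most $2^{d+1}O(1/K)^{\Omega(\zeta d)}$ of the rearrangements violate the claim. Lemma 1.1(c) multiplies this by $n^{O(1)}44^d$, and the product is exponentially small for large $K$. ∎

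We can now prove the main result of this section.

**Theorem 3.3.** *There is $c_0\in(0,1/2)$ such that, for a uniform valid plan $\sigma$ of size $n$, w.h.p. no valid plan $\tau$ with the same trace has $n^{0.9}\le|S|\le c_0n$.*

*Proof.* We choose constants in the order $\zeta,K,\beta,c_0$, with $K$ large and the others small. Assume (1) and the conclusion of Lemma 3.2.

Given such a $\tau$, take the window from Lemma 3.1 and put $s'=\min(s+Kd,n)$. Let $H$ be the state of $\sigma$ at time $s$, and let $M_s,\dots,M_{s'}$ be the states of $\tau$. A switch is **active** if either plan visits it during $[s,s']$. An edge of $H\setminus M_s$ is **persistent** if neither plan traverses it in steps $s+1,\dots,s'$.

*Descriptions.* Let $G$ consist of the $j$ switches open in $M_s$ and the switches that $\tau$ visits in the window. Outside $G$, each $M_i$ contains exactly one edge of each $\sigma$-visit, apart from the current visit of $\tau$. At an open switch, $M_s$ contains both edges of one $\sigma$-visit and neither edge of the other.

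Consequently, with $O(1)$ exceptions, each open switch is an endpoint of an edge of $H\setminus M_s$. Moreover, $H\triangle M_s$ consists of $j+O(1)$ stretches of the trail of $\sigma$, of total length $2d$, whose ends are the visits at these switches.

The **description** of $\tau$ lists $M_s$ and the steps in the window, naming edges by their places in the trail of $\sigma$. For each pancake of $G$, it also lists its two $\sigma$-visits and which is uppermost in $H$. This forces $|G|$ pairs of numbers to be neighbours in $H$, where the top pancake instead forces one number to come first. By Lemma 1.1(a), this has probability at most $(e/n)^{|G|}$.

The stretches and the pairing of their ends can be chosen in $n^{O(1)}(4n)^j\binom{2d}{\le j}$ ways. We then choose which visits of $\tau$ are at switches, and the other visit of each new switch in at most $2n$ ways. For given $s,d,j$, the probabilities of all descriptions therefore sum to at most
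$$n^{O(1)}\,2^{O(j+\beta d)}\binom{2d}{\le j}\binom{2Kd+2}{\le\beta d}.\tag{2}$$
We take $\beta\le\zeta/1000$ so small that the last factor is at most $2^{\zeta d}$.

*Sites.* Fix a description and condition on its forced pairs. A **site** is a maximal run of edges of $H$ joined at pancakes of $G$, and an edge of $H$ is **free** if it has no endpoint in $G$. The sites are in uniform order, so we place them at independent uniform points of $(0,1)$, except that one may be fixed at 0.

The intervals between sites are the pancakes outside $G$, and a state $M_i$ arranges and orients them. Two intervals meet at a **junction**. A site is **broken** if its two sides do not form a junction. A free edge lying in every $M_i$ has no effect on these arrangements, and we disregard its site in them.

*Two copies.* We read the window either forwards or backwards. In both cases, each step is a flip that removes a prescribed edge. Below we choose **tested** steps, each removing a free edge of $H$, and **mobile** sites, none of them tested. We also add the headings of some untested edges to the description. The choices will have three properties:

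1. The headings that Lemma 1.1(b) gives to tested edges do not depend on the mobile sites.
2. The headings of the untested edges missing from some $M_i$ do not depend on the tested sites.
3. Before each step, the description specifies a large number $m$ of broken mobile sites.

Perform the steps, giving each tested edge the unique heading that makes its step a flip. Up to a prescribed sign, this is the current orientation at its site, which by property 2 is a fresh uniform point. The process fails if the initial edge set is not a stack or an untested step is not a flip. If $\tau$ exists, the process does not fail and produces the headings of $\sigma$.

Let $p$ be the probability of this last event. Run two copies that share all sites except the mobile ones, which are independent. By property 1 and Cauchy–Schwarz, $p^2$ is at most the probability that neither copy fails and their tested headings agree.

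Let $g,g'$ be the current position maps of the copies, and put $\rho=\int|g-g'|$. Suppose the next two steps are tested. Let $w$ and $w'$ be the measures of the points with opposite orientations in the copies, before and after the first step. If that step has site $x$, the points turned over in just one copy have measure at least $|g(x)-g'(x)|$. So $w+\mathbb Ew'\ge\rho$, and the copies disagree at one of the two steps with probability at least $\rho/2$.

Suppose instead that $\rho\le\delta^2/40$, for a small constant $\delta$. Divide the first stack into **pieces** on which $g'g^{-1}$ is an isometry, by marks specified below. Call a piece short if its length is below $\delta/m$. Any other piece having an end displaced by more than $\delta$ contributes at least $\delta^2/(2m)$ to $\rho$, so there are at most $m/20$ of those.

If at most $m/20$ pieces are short, then at least $m/2$ of the specified mobile sites $y$ of the second copy have a junction whose two ends are displaced by at most $\delta$. For each of these, $g(y)$ is within $2\delta$ of the $g$-position of a side of a partner site. Each site has at most two partners, and they are fixed by the description. We can therefore select $m/6$ such sites, no two of them partners. Given the first copy and all other sites, their values $g(y)$ are independent and uniform.

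If there are $P$ disjoint pairs of consecutive tested steps, we conclude that
$$p^2\le(1-\delta^2/80)^P+\sum_{\text{steps}}\Big(2^m(16\delta)^{m/6}+\Pr[\text{more than }m/20\text{ short pieces}]\Big),\tag{3}$$
where the last event includes that the copies have agreed so far. For $q$ independent uniform marks, exposing them one at a time bounds the probability of that many short pieces by
$$2^q\big(2(q+2)\delta/m\big)^{m/40}.\tag{4}$$
There are two cases.

*Case 1:* fewer than $\zeta d$ edges are persistent. This includes the case $s+Kd>n$, in which none are.

With $O(1)$ exceptions, an open switch is active or meets a persistent edge, so $|G|=O(\zeta d)$. The stretches alternate in colour, so $H\setminus M_s$ has $d/2\pm O(\zeta d)$ edges of each colour.

Read the window backwards. Test the steps that remove free red edges of $H$, make the free blue edges of $H$ mobile, and add the headings of the persistent red edges to the description. Properties 1 and 2 follow from Lemma 1.1(b). If $r_i$ and $r_{i+1}$ are both tested, their steps are consecutive. The tested indices form $O(\zeta d)$ runs, so $P\ge d/5$.

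A missing blue edge $i$ is broken whenever edges $i-1$, $i$, and $i+1$ are free and blue. Let $m\ge d/4$ be the current number of such edges. Mark, in both copies, all sites that contain a missing edge or meet $G$. These are $O(m)$ independent uniform points, and the intervals between them serve as pieces.

For a small absolute $\delta$, (3) and (4) give $p\le e^{-\Omega(d)}$, with a constant independent of $\zeta$ and $K$. The sum (2), including the added headings, is $e^{O(\zeta\log(1/\zeta))d}$. For small $\zeta$, the product is $e^{-\Omega(d)}$.

*Case 2:* at least $\zeta d$ edges are persistent. Here $d\le n/K$ and $|G|\le3d$.

Read the window forwards. Test the steps that remove free edges numbered in $(s,s']$, and make mobile the sites containing no such number, except a site fixed at 0. An untested step removes a blue edge of index at most $s$, one of index above $s'$, or one that is not free. There are at most $d+3d+6d$ of these, so $P\ge(K/2-11)d$. Add to the description the headings of the $O(d)$ untested edges missing from some $M_i$. Properties 1 and 2 hold, and the sum (2) becomes $2^{O(d)}$, with an absolute constant.

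For property 3, call an edge of $H\setminus M_s$ clean if it is isolated and has no active switch within distance 2. All but $\zeta d/50$ are clean. The site of a clean edge consists of that edge and at most its two neighbours. If the edge is persistent, the site is mobile.

With $O(1)$ exceptions, the edges that $M_s$ attaches at the endpoints of a clean persistent edge remain throughout the window. Indeed, removing one would make $\tau$ visit a switch there or traverse the persistent edge. If such an edge leads to an endpoint of another clean edge, it gives a junction between two different sites. Each unclean edge spoils at most two others, so we may take $m=\lfloor\zeta d/2\rfloor$.

To define the pieces, name the initial junctions of the first copy, and let each flip pass the name of the junction it removes to the one it creates. Consider the name of a tested site whose step follows another tested step. While the copies agree, that junction joins the same sides in both. Mark all other junctions, and the positions under $g$ of the mobile sites of the second copy. There are $O(d)$ marks.

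Each step acts bijectively on the order of the names. The initial order of the names, together with the orientations of the $O(d)$ untested junctions, determines the order of the sites in $H$. Hence the current order of the names has density at most $2^{O(d)}$ relative to the uniform order. The interval lengths are uniform on the simplex and independent of this order. So the marks have joint density at most $2^{O(d)}$, and (4) holds with this extra factor.

Now (3) gives
$$p^2\le e^{-\Omega(\delta^2Kd)}+2^{O(d)}\,O(\delta/\zeta)^{\Omega(\zeta d)}.$$
Take $\delta$ small in terms of $\zeta$, and then $K$ large. The product of $p$ with (2) is again $e^{-\Omega(d)}$.

Since $d\ge n^{0.2}$, summing over $s$, $d$, and $j$ finishes the proof. ∎

## 4 Accuracy of the Gap Heuristic

In this section, we show by induction on the size that a typical trace has few valid plans, and then derive our main results.

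The idea is to replace fair coins by true directions, one window at a time. Lemma 2.3 permits this while the trace leaves the current state uncertain. That holds as long as the number of remaining coins exceeds the logarithm of the number of ways to reach the state. Theorem 3.3 lets us continue until the number of coins is a constant factor below the inductive bound. We handle the remaining steps by hiding a short block of cuts.

### 4.1 Replacing Coins by Directions

Let $\kappa=c_0/20$, and define $\gamma$ by $4^\gamma=1+\kappa$. Lemma 4.1 below provides an absolute $\alpha>0$, independent of the parameters that follow. Let $c_1\le1/2$ be a corresponding exponent in Lemma 2.3, and put
$$\eta=N^{-c_1/2},\qquad M=\lfloor N^{1-c_1/10}\rfloor,\qquad T_0=N^{1-c_1/20},\qquad a(T)=T^{1-\gamma}T_0^{\gamma}.$$

A trace of size $T$ is **popular** if it has more than $2^{a(T)}$ valid plans. Given independent uniform cuts $x_1,x_2,\dots$, a time $T$ is **bad** if the valid plan of $x_1,\dots,x_T$ has a popular trace. No $T\le T_0$ is bad.

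Fix a multiple $T$ of $M$ with $T_0<T\le N$, and write $a=a(T)$, so that $T_0\le a\le T$. The quantities $M\log N$, $N^{0.9}\log N$, and $\sqrt\eta\,N\log N$ are all $o(a)$. Let $b$ and $\ell_0$ be the multiples of $M$ nearest to $\kappa a$ and $(1-4\kappa)a$. Put $n=T-b$ and $t_0=n-\ell_0$.

We **hide** the $b$ cuts after time $t_0$ and renumber the others $1,\dots,n$. The hidden flips are still performed, so they affect later directions. Let $P_t$ be the plan of size $n$ whose first $t$ signs are the true directions and whose other signs are fair coins. Let $A_t$ be the event that no multiple of $M$ up to $\min(t,t_0)$ is bad.

Consider a window of steps $t+1,\dots,t+M$, where $M$ divides $t$ and $\kappa a/3\le t<n$. Delete the window from $P_t$. Each red edge of the shortened plan joins two specified sides of pancakes. For each pancake, toss a coin to decide whether to exchange the names of its sides. Let $\psi(x)$ be the coin of the pancake containing $x$, with $\psi=+$ on the plate. Let $\Delta$ consist of:

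- the set of cuts of the shortened plan;
- its red edges, with the sides renamed, and with the edge bridging the window marked and directed;
- the cuts of the window, in order, with their values of $\psi$.

Only a pancake containing a window cut needs its sides distinguished. So the trace of $P_t$ is a function $F(\Delta,\xi)$, where $\xi$ lists the coins of the window. The trace of $P_{t+M}$ is $F(\Delta,\varepsilon)$, where $\varepsilon$ lists its true directions.

**Lemma 4.1.** *There is an absolute $\alpha>0$ as follows. Let $t\le t'\le t+M-L$. Obtain $\Theta$ from $\Delta$ by removing cuts $t'+1,\dots,t'+L$ with their values of $\psi$, and adding $\varepsilon_{t+1},\dots,\varepsilon_{t'}$. If $g$ is the stack just before step $t'+1$, then $(g,\Theta,A_t)$ is $\alpha$-spread.*

*Proof.* There are two cases, according to whether the hidden cuts have been made.

*Case 1:* $t+M\le t_0$.

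Delete steps $t'+1,\dots,t+M$ from $P_{t'}$. This leaves a plan of size $n'=t'+\ell$, with $\ell\ge\ell_0$ coins, which is uniform among $n'!\,2^\ell$ possibilities. Put $w=\min(t',\ell)\ge\kappa a/3$. The variable $\Theta$ can be generated from the trace and the set of cuts of this plan, independent randomness, and $O(M\log N)$ further bits. After enlarging the list by a factor $2^{o(w)}$, we may assume that it depends only on the trace, the set of cuts, and the samples.

We first bound the number $2^Y$ of valid $t$-step sequences leading to the state at time $t$. If $t\le n'/3$, follow the trail backwards from the top. Apart from $O(1)$ bits, a choice occurs only once at each pancake with both cuts among the first $t$. By (1), $Y\le t^2/n'+o(w)$.

If $t>n'/3$, regard these sequences as valid plans of size $t$. They have a common trace, so on $A_t$ there are at most $2^{a(t)}$ candidates. A pancake containing a later cut cannot be a switch, since the state distinguishes its two sides.

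There are $2^{o(w)}$ candidates with at most $t^{0.9}$ switches. By Theorem 3.3, w.h.p. all others have at least $c_0t$. The later cuts are inserted into uniform slots, so they miss these switches with probability at most $(1-c_0t/n')^\ell$. Since $t>T/4$, we have
$$a(t)\le(1+\kappa)\,at/T\le(1+6\kappa)\,\ell t/n'+o(w).$$
Markov's inequality now gives $Y\le(1-14\kappa)\ell t/n'+o(w)$, except with probability $O(1/N)$.

In both ranges of $t$, we obtain $Y\le\ell t'/n'-\kappa w+o(w)$. Given the trace and the state at time $t'$, steps $t+1,\dots,t'$ have at most $4^M$ possibilities. By (1), the last $\ell$ steps have at most $2^{\ell^2/n'+o(w)}$. So, outside the exceptional event,
$$\text{at most }2^{\ell-\kappa w+o(w)}\text{ plans in }A_t\text{ share a trace and a state at time }t'.\tag{5}$$

We next show that the cell vector nearly determines this state $H$. Take $k=\lceil Cw/\log D\rceil=o(w)$, for a large constant $C$. The positions of the samples and edges in the stack are independent of the numbering of $H$, and the two are uniformly interleaved.

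W.h.p., each cell contains at most $2k/D$ samples. Also, for a small absolute $\theta$, w.h.p. any $\theta k+1$ of the spaces between samples contain at most $n'/100$ edges. Indeed, by exchangeability, a fixed choice of spaces fails with the same probability $e^{-\Omega(k)}$ as the first $\theta k+1$ spaces. There are only $e^{O(\theta\log(1/\theta))k}$ choices.

The state of any other plan with this trace is a rival at distance $d\le2w$. First consider rearrangements in which the samples meet at most $\theta k$ segments. Their deleted edges lie in at most $\theta k+1$ spaces, so there are at most $2^{k+1}(n'/50)^d$ of them.

For any other set of deleted edges, pick one sample from each of the $k'>\theta k$ occupied segments. If the rival has the same cell vector, it lists these samples in nondecreasing order of their cells. The fraction of segment orders that do so is at most
$$\frac{(2k/D)^{k'-1}}{(k'-1)!}\le D^{-\theta k/2}\le44^{-2w}.$$
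By Lemma 1.1(c) and Markov's inequality, only $2^{o(w)}$ rivals can share the cell vector, except with probability $O(1/N)$.

Combine this with (5) and the bound of $(n'+1)!$ traces. Then
$$\Pr[A_t,\ z\in\mathcal L]\le O(1/N)+D^{\alpha k}\,2^{-\kappa w+o(w)},$$
which is $O(1/N)$ if $\alpha\le\kappa/(2C)$.

*Case 2:* $t\ge t_0$.

Take $k=\lceil100a\rceil$, and use positions at time $t_0$ as coordinates. Given the unhidden cuts and all the coins, $\Theta$ is determined by at most $a$ directions. After enlarging the list by a factor $2^a$, we may assume that it does not depend on the hidden cuts.

W.h.p., consecutive samples are within $(\log N)^2/k$ of each other, and each cell occurs at most $2k/D$ times in $z$. There are at most $a$ cuts after time $t_0$, hidden or not. By concentration, w.h.p. at least $0.9b$ hidden cuts are next to a sample on each side, with none of these cuts in between.

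So at least $b/2$ pairs of successive hidden cuts both have this property. The second flip of such a pair brings together two of their neighbouring samples, and no later flip separates them. Their cells therefore differ by at most one.

Fix a listed vector in which each cell occurs at most $2k/D$ times. Given the earlier hidden cuts, the next one produces such a match in this vector with probability $O((\log N)^2/D)$. Hence
$$\Pr[z\in\mathcal L]\le O(1/N)+2^{a+b}D^{\alpha k}\,O\big((\log N)^2/D\big)^{b/2},$$
which is $O(1/N)$ if $\alpha\le\kappa/1000$. ∎

We now compare consecutive plans by a blowing-up argument, in the manner of Ahlswede, Gács, and Körner (1976). For a set $B$ of traces, let $B^+$ contain the traces that differ from a member of $B$ in at most $C'\sqrt\eta\,M$ red edges, where $C'$ is a large constant. We write $P_t\in B$ if the trace of $P_t$ lies in $B$.

**Lemma 4.2.** *For every $B$, $\ \Pr[A_t,\ P_{t+M}\in B]\le\Pr[A_t,\ P_t\in B^+]+O(\eta)$.*

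*Proof.* In Lemma 4.1, cuts $t'+1,\dots,t'+L$ are independent of $(g,\Theta,A_t,\psi)$. So Lemma 2.3 applies to all but the first $L$ directions of the window, with bound $O(\eta^2)$. A sign with mean $\mu$ has entropy at least $1-|\mu|$. The chain rule therefore gives
$$\Pr[A_t]\,\big(M-\mathrm H(\varepsilon\mid\Delta,A_t)\big)=O(\eta^2M+L)=O(\eta^2M).$$

Let $X(\Delta)=\{\xi:F(\Delta,\xi)\in B\}$, and call it thin if it has fewer than $2^{(1-\eta)M}$ elements. Suppose that, given $A_t$, it is thin and contains $\varepsilon$ with probability $q$. Then the entropy above is at most $1+M-q\eta M$, so $q\Pr[A_t]=O(\eta)$.

If $X(\Delta)$ is not thin, concentration puts the fair coins $\xi$ within Hamming distance $O(\sqrt\eta\,M)$ of it, except with probability $2^{-\eta M}$. These coins are independent of $\Delta$ and $A_t$, and changing one changes at most two red edges. ∎

### 4.2 The Error on Random Stacks

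We are now ready to close the induction.

**Lemma 4.3.** *The probability that $T$ is the first bad multiple of $M$ is $O(\eta N/M)$.*

*Proof.* Let $B$ be the set of traces that have probability at least $2^{\kappa a}/n!$ under $P_n$. Then $|B|\le n!\,2^{-\kappa a}$. Let $t_1$ be the first multiple of $M$ above $\kappa a/3$. Apply Lemma 4.2 from $t=n-M$ down to $t=t_1$, using $A_{t+M}\subseteq A_t$.

Altogether, $B$ grows by a factor $N^{O(\sqrt\eta N)}=2^{o(a)}$. A trace has at most $2^n$ plans, so its probability under $P_{t_1}$ is at most $2^{t_1}/n!$. Hence
$$\Pr[A_{t_0},\ P_n\in B]\le2^{t_1-\kappa a+o(a)}+O(\eta N/M)=O(\eta N/M).$$

It remains to bound the probability that $T$ is bad and $P_n\notin B$. The plan $P_n$ takes at most $n!\,2^{\ell_0}$ values. At a cost of $1/N$, we discard the values with probability below $1/(N\,n!\,2^{\ell_0})$. A trace outside $B$ has at most $N2^{\kappa a+\ell_0}$ remaining values.

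There are at most $T!\,2^{-a}$ popular traces of size $T$. In each, the stretch of trail consisting of the hidden cuts and their $b+1$ red edges can be chosen in $O(N4^b)$ ways. The trace and this stretch determine the trace of $P_n$. Together with $P_n$ itself, they determine the whole valid plan. The probability in question is thus at most
$$1/N+O\big(N^2\,2^{-a+2b+\kappa a+\ell_0}\big)=1/N+2^{-\kappa a+o(a)}.$$
Since $A_{t_0}$ holds whenever $T$ is the first bad multiple, the lemma follows. ∎

Our main theorem now follows by concentration.

**Theorem 4.4.** *There is $c>0$ such that, for all large $N$, a uniformly random stack $\pi$ of $N$ unburnt pancakes satisfies*
$$\Pr\big[h^*(\pi)>h^G(\pi)+N^{1-c}\big]\le e^{-\sqrt N}.$$
*Moreover, $N-2\le\mathbb Eh^*(\pi)\le N+N^{1-c}$.*

*Proof.* By Lemma 4.3, some multiple of $M$ up to $N$ is bad with probability $O(\eta N^2/M^2)=o(1)$. Let $T$ be the largest such multiple. At least half of the $T!$ valid plans have traces that are not popular, so they produce at least $T!\,2^{-a(T)-1}$ distinct stacks. Append the $N-T<M$ largest pancakes in sorted order. This shows that
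$$\Pr[h^*(\pi)\le N]\ge2^{-O(a(N))}.$$

Transposing two entries takes at most six flips, so concentration applies to $h^*$. Comparing it with the last bound gives
$$\mathbb Eh^*\le N+O\big(\sqrt{N\,a(N)}\big)=N+O\big(N^{1-\gamma c_1/40}\big).$$
The expected number of adjacencies is below 2, so $\mathbb Eh^G\ge N-2$. Take $c=\gamma c_1/50$, and apply concentration once more, to $h^*-h^G$. ∎

### 4.3 The Cost of Optimal Search

Computing $h^*$ is NP-hard (Bulteau, Fertin, and Rusu 2015), and each unit of heuristic error can multiply the search effort by a power of $N$. Because the error in Theorem 4.4 is $o(N/\log N)$, it contributes only a subexponential factor.

**Corollary 4.5.** *On a uniformly random stack of $N$ unburnt pancakes, with probability $1-o(1)$, A\* and IDA\* with the gap heuristic expand at most*
$$\Big(\tfrac{1+\sqrt2}{2}+o(1)\Big)^N$$
*nodes, however they break ties.*

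*Proof.* Put $e_N=\lceil N^{1-c}\rceil$. Both algorithms expand only nodes reached by a path whose cost plus final heuristic value is at most $h^*$. By Theorem 4.4, we may assume that such a path has at most $e_N$ flips that do not remove a gap, and that IDA\* makes at most $e_N+1$ iterations.

We count these paths over all starting stacks, reading each backwards from a final stack with $j$ adjacencies. The $i$-th reversed gap-removing flip breaks an adjacency and has at most $j+e_N-i+1$ choices. So at most $N^{O(e_N)}j!$ paths end at this stack.

If a set $U$ of $j$ blue edges has $r(U)$ maximal runs, then at most $2^{r(U)}(N-j)!$ stacks contain it. Dividing by $N!$, the expected number of paths from $\pi$ is at most
$$N^{O(e_N)}\sum_{j=0}^N\ \mathbb E_{|U|=j}\,2^{r(U)}.$$

Up to a factor $N+1$, we may instead include each edge in $U$ independently with probability $p=j/N$. Give weight $\sqrt2$ to each change of membership between consecutive edges. The expectation is then $O(\lambda^N)$, where $\lambda$ is the largest eigenvalue of
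$$\begin{pmatrix}p&\sqrt{2p(1-p)}\\ \sqrt{2p(1-p)}&1-p\end{pmatrix}.$$
We have $\lambda=\frac12\big(1+\sqrt{1+4p(1-p)}\big)\le\frac{1+\sqrt2}2$ and $N^{O(e_N)}=2^{o(N)}$. Markov's inequality gives the claim. ∎

## 5 Conclusion

We have shown that the gap heuristic errs by at most $N^{1-c}$ on almost every stack of $N$ unburnt pancakes. The average optimal cost thus exceeds $N$ by polynomially less than it does for burnt pancakes, and optimal search with this heuristic typically expands at most $1.208^N$ nodes. The experiments of Valenzano and Yang (2017b) suggest that the typical error is in fact bounded. We have not proved this, and our final concentration step cannot give a bound below order $\sqrt N$.

## References

Ahlswede, R.; Gács, P.; and Körner, J. 1976. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 34.

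Bafna, V., and Pevzner, P. 1996. Genome rearrangements and sorting by reversals. *SIAM Journal on Computing* 25.

Bulteau, L.; Fertin, G.; and Rusu, I. 2015. Pancake flipping is hard. *Journal of Computer and System Sciences* 81.

Cibulka, J. 2011. On average and highest number of flips in pancake sorting. *Theoretical Computer Science* 412. arXiv:0901.3119.

Fischer, J., and Ginzinger, S. 2005. A 2-approximation algorithm for sorting by prefix reversals. In *Proceedings of ESA*.

Helmert, M. 2010. Landmark heuristics for the pancake problem. In *Proceedings of SoCS*.

Maurey, B. 1979. Construction de suites symétriques. *C. R. Acad. Sci. Paris* 288.

McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*.

Montanari, A. 2008. Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

Qin, C.; Sun, X.; and Wang, C. 2026. A four-thirds upper bound for pancake sorting. arXiv:2612.29200.

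Raghavendra, P., and Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of SODA*.

Valenzano, R., and Yang, D. S. 2017a. A formal characterization of the local search topology of the gap heuristic. arXiv:1705.04665.

Valenzano, R., and Yang, D. S. 2017b. An analysis and enhancement of the gap heuristic for the pancake puzzle. In *Proceedings of SoCS*.
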